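# The guaranteed gain from combining quantiles: the asymptotic minimax risk in replicated location-scale regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kim and Jung showed that, in a linear location-scale model, an optimally weighted combination of regression quantiles is asymptotically no less efficient than the single quantile it targets. We determine how far this guarantee can be improved by any estimator. We consider $p$ regression coefficients, a fixed finite design replicated $m$ times, and all continuous error distributions whose interdecile range is at most $m$ times their interquartile range. The loss is the squared error in coverage probability, standardized by its asymptotic variance under weighted quantile regression. At one prescribed level, the minimax risk is asymptotically at least 1. For the loss averaged over levels, it converges to $\{1+(p-1)\Lambda^*\}/p$, where $\Lambda^*$ is a universal variational constant with $0.6503<\Lambda^*<2/3$. When the scale function is known, the limit is $(p+1)/(2p)$ and the logistic distribution is least favorable. The upper bounds are uniform and require neither a density nor moments. We also show that the restriction on the errors cannot be dropped for general designs, and that on $K$ equally spaced levels the oracle variance ratios of Kim and Jung have worst-case average exactly $2(K+1)/(3K)$.

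**Keywords:** Quantile regression, heteroscedasticity, minimax risk, least favorable distribution

## 1 Introduction

In a location-scale model, regression quantiles at different levels carry information about one another. Kim and Jung use this information to estimate a specific quantile. With oracle weights and a grid containing the target, the ratio of their asymptotic variance to that of quantile regression (QR) is at most 1. Their simulations often give ratios near 0.7. This raises the question of how much improvement can be guaranteed when the error distribution is unknown.

Two lines of earlier work are relevant. The first studies efficiency at a fixed, smooth distribution. It includes combinations of quantiles for common parameters (Zou and Yuan, 2008; Zhao and Xiao, 2014), the two-sample location-scale model (Park, 1990; Hsieh, 1995), and information bounds for a specific quantile when several quantiles are linear (Chen et al, 2017). Information bounds need not be attainable uniformly (Ritov and Bickel, 1990), so they do not determine the worst-case risk. The second line studies the worst case directly. Dvoretzky et al (1956) proved that the empirical distribution function is asymptotically minimax, and Millar (1979) showed that it remains so under many restrictions. To our knowledge, the minimax value of the location-scale restriction has not been found.

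Our contributions are as follows.

- **A sharp guarantee for a fixed grid**: On the levels $k/(K+1)$, the average oracle variance ratio is at most $2(K+1)/(3K)$, and equality is possible.
- **The minimax constant**: For replicated finite designs, coverage loss averaged over levels, and a mild restriction on the spread of the errors, the largest fraction of the risk that any estimator can be guaranteed to remove is asymptotically $(1-1/p)(1-\Lambda^*)$. Here $1/3<1-\Lambda^*<0.35$. At a single prescribed level, no gain can be guaranteed.
- **The need for a restriction**: If all continuous errors are allowed, the constant is unchanged for saturated designs. For other designs it can be arbitrarily large, even with $p=3$.

The main difficulty is uniformity, since the error distribution may be singular and may change with the sample size. We show that along any sequence of continuous distributions, small affine changes of the data have at most two continuous limiting directions. These directions never cost more than those of the worst smooth density.

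Section 2 describes the model and the risk. Section 3 treats fixed grids, states the main theorem, and proves the lower bounds. Section 4 proves the upper bounds, and Section 5 gives the example showing that a restriction is needed.

## 2 Overview of the model and the risk

We observe

$$y_{ji}=\mathbf x_j^\top\boldsymbol\beta+\mathbf x_j^\top\boldsymbol\gamma\,\epsilon_{ji},\qquad j=1,\dots,J,\quad i=1,\dots,m,$$

with $m\to\infty$, under the following conditions.

(A1) The vectors $\mathbf x_1,\dots,\mathbf x_J$ are fixed and span $\mathbb R^p$, and $\sigma_j=\mathbf x_j^\top\boldsymbol\gamma>0$ for all $j$.

(A2) The errors are i.i.d. with continuous distribution function $F$ and quantile function $\xi$.

(A3) $\xi(0.9)-\xi(0.1)\le m\{\xi(0.75)-\xi(0.25)\}$.

The design points need not be distinct, so any rational allocation is covered. Every fixed continuous $F$ satisfies (A3) for large $m$. We fix a design for which (A1) is possible and let $\Theta_m$ be the set of all $(\boldsymbol\beta,\boldsymbol\gamma,F)$ satisfying (A1)–(A3).

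Let $G_j$ be the distribution function of $y_{j1}$. An estimator assigns a value $\hat Q_j(\tau)\in[-\infty,\infty]$ to each design point and level, and need not be linear in $\mathbf x_j$. Because $F$ may have no density, we measure errors by coverage:

$$r_m(\hat Q,\tau)=\frac{m}{p\,\tau(1-\tau)}\sum_{j=1}^J\mathbb E\{G_j(\hat Q_j(\tau))-\tau\}^2,\qquad \bar r_m(\hat Q)=\int_0^1r_m(\hat Q,\tau)\,d\tau .$$

For a fixed $F$ with positive continuous density $f$, the weighted QR estimator, scaled by $\sqrt m$, has asymptotic covariance $\tau(1-\tau)f(\xi(\tau))^{-2}(\sum_j\mathbf x_j\mathbf x_j^\top/\sigma_j^2)^{-1}$ (Koenker and Zhao, 1994). Replacing the expectations in $r_m$ by the resulting asymptotic variances gives exactly 1. Thus $r_m$ is a mean squared error relative to QR.

We write

$$V=\{(\mathbf x_j^\top\mathbf b/\sigma_j)_{j\le J}:\mathbf b\in\mathbb R^p\}.$$

This $p$-dimensional space contains $\mathbf 1=(1,\dots,1)^\top$. The orthogonal projections onto $V$ and onto the span of $\mathbf 1$ are $\mathbf P$ and $\mathbf P_0$.

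## 3 Limits of quantile combination

### 3.1 Definition of the constant

Let $C_0$ be the space of continuous functions on $[0,1]$ that vanish at both endpoints, with the supremum norm. Let $\mathbb H\subset C_0$ be the Hilbert space of absolutely continuous functions with $\|g\|_{\mathbb H}^2=\int g'^2<\infty$. For a closed subspace $S\subset\mathbb H$ with orthonormal basis $(s_k)$, define

$$R_S(\tau)=\frac{\sum_ks_k(\tau)^2}{\tau(1-\tau)},\qquad\Lambda(S)=\int_0^1R_S(\tau)\,d\tau .$$

The numerator is the squared norm of the projection of $u\mapsto u\wedge\tau-u\tau$ onto $S$. Hence $\Lambda$ is monotone in $S$ and additive over orthogonal sums, and $R_{\mathbb H}\equiv1$.

Call $F$ *regular* if it has a density $f$ that is positive and continuous on an open interval and zero elsewhere, and if $q=f\circ\xi$ and $\xi q$ belong to $\mathbb H$. Then $f$ is absolutely continuous on $\mathbb R$, with finite Fisher information for location and scale. Put

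$$S_F=\operatorname{span}(q,\xi q),\qquad\Lambda^*=\sup_{F\text{ regular}}\Lambda(S_F).$$

The next lemma uses the spectrum found by Anderson and Darling (1952). The link between its first eigenfunction and the logistic distribution is familiar in goodness-of-fit testing (Nikitin, 1995).

**Lemma 1.** *If $\dim S=d$, then $\Lambda(S)\le d/(d+1)$. Moreover,*

$$0.6503<\frac{2\pi^2-3}{2\pi^2+6}\le\Lambda^*<\frac23 .$$

*Proof.* Let $\ell_k$ be the orthonormal Legendre polynomials on $[0,1]$. The functions $e_k(u)=\int_0^u\ell_k$, $k\ge1$, form an orthonormal basis of $\mathbb H$. Legendre's equation gives $e_k=-u(1-u)\ell_k'/\{k(k+1)\}$. Integrating by parts, $\int e_ke_l/\{u(1-u)\}$ equals $1/\{k(k+1)\}$ if $k=l$ and zero otherwise. With $\Pi_S$ the projection onto $S$, it follows that

$$\Lambda(S)=\sum_{k\ge1}\frac{\|\Pi_Se_k\|_{\mathbb H}^2}{k(k+1)}.\tag{1}$$

The numerators lie in $[0,1]$ and sum to $d$, which proves the first claim.

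For the logistic distribution, $q=u(1-u)$ and $\xi=\log\{u/(1-u)\}$. The functions $q$ and $\xi q$ are orthogonal by symmetry, and $q\propto e_1$ contributes $1/2$. Since $\int u(1-u)\xi^2=(\pi^2-6)/18$ and $\|\xi q\|_{\mathbb H}^2=(\pi^2+3)/9$, the lower bound follows.

For strictness, write $[g,h]=gh'-g'h$. Each $S_F$ is closed under this bracket, because $[q,\xi q]=q$. If $\Lambda(S_{F_i})\to2/3$, then (1) gives $\Pi_{S_{F_i}}e_k\to e_k$ in $\mathbb H$ for $k=1,2$. The brackets of these projections converge in $L^2$, so $[e_1,e_2]\in\operatorname{span}(e_1,e_2)$. This is impossible, since $[e_1,e_2]$ has degree four. $\square$

### 3.2 Combining a fixed grid of quantiles

Let $\tau_k=k/(K+1)$, $k=1,\dots,K$, with $K\ge2$. Suppose that $F$ has a positive continuous density near each $\xi(\tau_k)$. Put $\boldsymbol\Gamma=(\tau_k\wedge\tau_l-\tau_k\tau_l)$, $\mathbf D=\operatorname{diag}\{f(\xi(\tau_k))\}$ and $\mathbf H=\mathbf D^{-1}\boldsymbol\Gamma\mathbf D^{-1}$. Let $\mathbf B$ have rows $\boldsymbol\delta_k^\top=(1,\xi(\tau_k))$. By Lemmas 1 and 2 of Kim and Jung, the ratio of the oracle variance to the QR variance at $\tau_k$ is

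$$R_k=\boldsymbol\delta_k^\top(\mathbf B^\top\mathbf H^{-1}\mathbf B)^{-1}\boldsymbol\delta_k/H_{kk}.$$

This ratio does not depend on the design and does not require replication.

**Proposition 2.** *For every such $F$, $K^{-1}\sum_kR_k\le2(K+1)/(3K)$. Equality holds for some smooth positive density.*

*Proof.* Let $\mathbf N=\operatorname{diag}(1/\Gamma_{kk})$, and let $\boldsymbol\Pi$ project onto the columns of $\boldsymbol\Gamma^{-1/2}\mathbf D\mathbf B$. Then $\sum_kR_k=\operatorname{tr}(\boldsymbol\Pi\boldsymbol\Gamma^{1/2}\mathbf N\boldsymbol\Gamma^{1/2})$. By Ky Fan's inequality, this is at most the sum of the two largest eigenvalues of $\boldsymbol\Gamma\mathbf N$.

These eigenvalues are known from cumulative chi-squared tests (Hirotsu, 1986), and we recall the computation. With $v_0=v_{K+1}=0$,

$$\{(\boldsymbol\Gamma\mathbf N)^{-1}\mathbf v\}_k=-\frac{k(K+1-k)}{K+1}(v_{k+1}-2v_k+v_{k-1}).$$

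This map is triangular in the basis $v_k=k^l(K+1-k)$, $l=1,\dots,K$, with diagonal entries $l(l+1)/(K+1)$. The two largest eigenvalues are therefore $(K+1)/2$ and $(K+1)/6$.

Take a smooth positive density with $F(\tau_k)=\tau_k$ and $f(\tau_k)=\tau_k(1-\tau_k)$ for all $k$. The columns of $\mathbf D\mathbf B$ then span the two leading eigenvectors, which gives equality. $\square$

For the nine deciles, the bound is $20/27$. It concerns oracle weights. We do not use Theorem 3(ii) of Kim and Jung, which asserts that estimated weights attain the oracle variance. That assertion fails when $p=1$ and $\mathbf x\equiv1$, because the estimated constraints then force the combination to equal the sample $\tau$-quantile. The cost of not knowing $F$ appears as the term $1/p$ below.

### 3.3 The minimax risk

**Theorem 3.** *Fix the design, and let infima range over all estimators.*

*(i) Under (A1)–(A3),*

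$$\lim_{m\to\infty}\inf_{\hat Q}\sup_{\Theta_m}\bar r_m(\hat Q)=\frac{1+(p-1)\Lambda^*}{p}.$$

*If $J=p$, the same holds without (A3).*

*(ii) If $\boldsymbol\gamma$ is fixed and known, the limit is $(p+1)/(2p)$, with or without (A3).*

*(iii) In both models, $\liminf_m\inf_{\hat Q}\sup r_m(\hat Q,\tau)\ge1$ for every fixed $\tau\in(0,1)$.*

*Proof of the lower bounds.* Fix $\boldsymbol\beta,\boldsymbol\gamma$ and a regular $F$. Let $S=S_F$, or $S=\operatorname{span}(q)$ if $\boldsymbol\gamma$ is known. We show that, for every probability measure $\mu$ on $(0,1)$ and every sequence of estimators,

$$\liminf_m\sup\int r_m\,d\mu\ \ge\ \frac1p\int\{1+(p-1)R_S\}\,d\mu.\tag{2}$$

Consider the parameters $\boldsymbol\beta-\mathbf b/\sqrt m$, $\boldsymbol\gamma-\mathbf c/\sqrt m$ and $F+h\circ F/\sqrt m$, where $h\in\operatorname{span}(e_1,\dots,e_N)$. Require $\sum_j\mathbf x_j^\top\mathbf b/\sigma_j=\sum_j\mathbf x_j^\top\mathbf c/\sigma_j=0$, and take $\mathbf c=\mathbf 0$ if $\boldsymbol\gamma$ is known. Each such choice lies in $\Theta_m$ for large $m$. This parametric model is differentiable in quadratic mean. The score of $(y_{1i},\dots,y_{Ji})$ is $\sum_jg_j'(G_j(y_{ji}))$, where

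$$g_j=h+(\mathbf x_j^\top\mathbf b/\sigma_j)\,q+(\mathbf x_j^\top\mathbf c/\sigma_j)\,\xi q .$$

The tuples $\mathbf g=(g_j)$ form a subspace $\mathcal T\subset\mathbb H^J$, on which the Fisher information is the squared norm. This subspace is the orthogonal sum of $\mathbf 1\otimes\operatorname{span}(e_1,\dots,e_N)$ and $(V\cap\mathbf 1^\perp)\otimes S$. The perturbed conditional distribution functions satisfy, uniformly on $\mathbb R$,

$$G_j^{\mathbf g}=G_j+m^{-1/2}\{g_j\circ G_j+o(1)\}.\tag{3}$$

Define the statistic $T_j(\tau)=\sqrt m\{\tau-G_j(\hat Q_j(\tau))\}$. For each $\eta>0$, uniform continuity gives $|g_j(u)-g_j(\tau)|\le\eta+C_\eta|u-\tau|$. Hence (3) implies

$$\sqrt m\{G_j^{\mathbf g}(\hat Q_j(\tau))-\tau\}=g_j(\tau)-T_j(\tau)+o(1)\{1+|T_j(\tau)|\},$$

uniformly in $\tau$ and in the data. Let $\omega$ be the finite measure $\mu(d\tau)/\{\tau(1-\tau)\}$ on $[\varepsilon,1-\varepsilon]$. At the parameter indexed by $\mathbf g$,

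$$p\int r_m\,d\mu\ge\{1-o(1)\}\,\mathbb E\sum_j\|T_j-g_j\|_{L^2(\omega)}^2-o(1).\tag{4}$$

Projecting $(T_j)$ onto the image of $\mathcal T$ in $L^2(\omega)^J$ reduces this loss and leaves a finite-dimensional problem. We apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). It states that the supremum, over finite sets of local parameters, of the lower limit of the maximum risk is at least the risk of the efficient Gaussian limit. Here that limit is a standard Gaussian vector in $\mathcal T$, whose risk is

$$\int\Big\{\sum_{k\le N}e_k(\tau)^2+(p-1)\tau(1-\tau)R_S(\tau)\Big\}\,\omega(d\tau).$$

Letting $N\to\infty$ and $\varepsilon\to0$ proves (2).

For (i), take $\mu$ uniform and the supremum over $F$. For (ii), take $\mu$ uniform and $F$ logistic. For (iii), let $\mu$ be the point mass at $\tau$ and let $F$ be the asymmetric Laplace distribution with $q(u)=u\wedge\tau-u\tau$. This distribution is regular and has $R_S(\tau)=1$. $\square$

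## 4 Attaining the bound uniformly

### 4.1 Small affine changes of an arbitrary distribution

For a distribution function $F$, an increasing affine map $a$, and $g\in C_0$, define

$$d_m(F,a,g)=\sup_t\big|\sqrt m\{F(a(t))-F(t)\}-g(F(t))\big|,\qquad d_m(F,g)=\inf_ad_m(F,a,g).$$

The quantity $d_m(F,g)$ is 1-Lipschitz in $g$ and is unchanged by a change of location and scale in $F$. If $\boldsymbol\gamma$ is known, we allow only translations $a$ and set $\kappa=1/2$. Otherwise we set $\kappa=\Lambda^*$.

**Lemma 4.** *Let $F_m$ be any continuous distribution functions, with $m\to\infty$ along a subsequence. Let $S$ be the linear span of $\mathcal G=\{g\in C_0:d_m(F_m,g)\to0\}$. Then $\dim S\le2$ and $\Lambda(S\cap\mathbb H)\le\kappa$.*

*Proof.* Say that $a_m$ *represents* $g$ if $d_m(F_m,a_m,g)\to0$.

*Step 1: dimension.* By uniform continuity, compositions of representing maps represent sums, and inverses represent negatives. Thus $\mathcal G$ is an additive group. If $F_m(t_m)=u$ and $g(u)\ne0$, then $a_m(t_m)-t_m$ eventually has the sign of $g(u)$. Since $a_m(t)-t$ is affine, no $g\in\mathcal G$ has signs $+,-,+$ at three increasing points.

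If $\mathcal G$ contained three independent functions, their values at some three points would form a nonsingular matrix. An integer combination of them would then have these signs. Hence $\dim S\le2$. For translations the pattern $+,-$ is excluded, so $\dim S\le1$. By Lemma 1, only the case $S\subset\mathbb H$ with $\dim S=2$ remains.

*Step 2: localization.* Let $I=(u_-,u_+)$ range over the components of $\{u:s(u)\ne0\text{ for some }s\in S\}$. The spaces $S_I=\{s\mathbb I_I:s\in S\}$ are orthogonal subspaces of $\mathbb H$, and their closed sum contains $S$. Let $\tilde S_I$ be $S_I$ after $I$ is mapped linearly onto $(0,1)$. Since $u(1-u)\ge(u-u_-)(u_+-u)/|I|$ on $I$, a change of variables gives

$$\Lambda(S)\le\sum_I\Lambda(S_I)\le\sum_I|I|\,\Lambda(\tilde S_I).$$

If $\dim S_I=1$, then $\Lambda(\tilde S_I)\le1/2\le\Lambda^*$. It suffices to show that $\tilde S_I=S_F$ for a regular $F$ whenever $\dim S_I=2$.

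*Step 3: normalization.* Fix such an $I$ and a basis $g_1,g_2\in\mathcal G$ of $S$. The line spanned by $(g_1(u),g_2(u))$ is not constant on $I$, so it fails to be locally constant at some point. Choose two independent integer combinations $g,\tilde g$ of $g_1,g_2$ that are positive at that point. They are positive and not proportional on some interval $[u_1,u_2]\subset I$. Change location and scale so that $F_m(0)=u_1$ and $F_m(1)=u_2$.

Let $a_m$ represent $g$ and have slope $\lambda_m$. Put

$$W_m(t)=\sqrt m\,\frac{\log\lambda_m}{\lambda_m-1}\{a_m(t)-t\},\qquad\Psi(u)=\int_{u_1}^u\frac{dv}{g(v)},$$

where the fraction is 1 if $\lambda_m=1$. For large $m$, the affine function $W_m$ is positive on $[0,1]$. Uniformly for $t\in[0,1]$,

$$\int_t^{a_m(t)}\frac{dv}{W_m(v)}=\frac1{\sqrt m},\qquad\Psi(F_m(a_m(t)))-\Psi(F_m(t))=\frac{1+o(1)}{\sqrt m}.$$

The orbit of 0 under $a_m$ therefore leaves $[0,1]$ in $O(\sqrt m)$ steps. Summing along this orbit and using monotonicity between its points, we obtain

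$$\int_0^t\frac{dv}{W_m(v)}=\Psi(F_m(t))+o(1)\quad\text{uniformly on }[0,1].\tag{5}$$

The same holds for $\tilde g$, with corresponding $\tilde W_m$ and $\tilde\Psi$.

Pass to a subsequence on which $W_m(1)/W_m(0)\to\rho$ and $\tilde W_m(1)/\tilde W_m(0)\to\tilde\rho$ in $[0,\infty]$. By (5), $F_m(1/2)$ tends to $u_1$ if $\rho=0$, to $u_2$ if $\rho=\infty$, and to an interior point otherwise. Thus $\rho$ and $\tilde\rho$ fall in the same one of these three cases.

Suppose $\rho=\tilde\rho=\infty$. Then $W_m(t)=c_m(t+\zeta_m)$ with $0<\zeta_m\to0$, and (5) at $t=1$ gives $c_m\to\infty$. Let $F_m(t_m)=u\in(u_1,u_2)$. By (5), $c_m^{-1}\log(1+t_m/\zeta_m)\to\Psi(u)>0$, so $t_m/\zeta_m\to\infty$. Applying (5) between $t_m$ and 1 now gives

$$c_m^{-1}\log(1/t_m)\to\int_u^{u_2}\frac{dv}{g(v)}.$$

The same holds for $\tilde g$ with a sequence $\tilde c_m$. The ratio of the two limiting integrals is $\lim\tilde c_m/c_m$, which does not depend on $u$. This makes $g$ and $\tilde g$ proportional on $[u_1,u_2]$, a contradiction. The case $\rho=0$ is symmetric.

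*Step 4: the limiting distribution.* Hence $\rho,\tilde\rho\in(0,\infty)$. By (5) at $t=1$, $W_m$ and $\tilde W_m$ converge to affine functions $W$ and $\tilde W$ that are positive on $[0,1]$. The slope of $W_m$ is $\sqrt m\log\lambda_m$, so $\lambda_m\to1$ and $\sqrt m\{a_m(t)-t\}\to W(t)$.

By Helly's theorem, we may assume that $F_m$ converges pointwise to a monotone function $F_\infty$. By (5), $F_\infty$ maps $[0,1]$ continuously onto $[u_1,u_2]$. For smooth compactly supported $\varphi$, a change of variables gives

$$\int g(F_\infty)\varphi=\lim_m\int\sqrt m\,(F_m\circ a_m-F_m)\varphi=-\int F_\infty\,(W\varphi)'.$$

Thus $WF_\infty'=g(F_\infty)$ and likewise $\tilde WF_\infty'=\tilde g(F_\infty)$, as distributions on $\mathbb R$. The functions $W,\tilde W$ are independent, because $g,\tilde g$ are not proportional on $[u_1,u_2]$. Taking linear combinations, we find a basis $s_1,s_2$ of $S$ such that

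$$F_\infty'(t)=s_1(F_\infty(t)),\qquad tF_\infty'(t)=s_2(F_\infty(t)).$$

The first identity shows that $F_\infty$ is Lipschitz, and then that it is continuously differentiable.

Let $(t_-,t_+)$ be the component of $\{F_\infty'>0\}$ containing $[0,1]$. Both $s_1$ and $s_2$ vanish at $F_\infty(t_\pm)$. This is immediate at a finite endpoint. At an infinite endpoint, $F_\infty'(t)$ and $tF_\infty'(t)$ have limits, which are zero because $F_\infty'$ is integrable. Therefore $I=(F_\infty(t_-),F_\infty(t_+))$. The distribution $F$ with density $F_\infty'/|I|$ on $(t_-,t_+)$ is regular and has $S_F=\tilde S_I$. $\square$

We next turn this limit statement into a finite list of linear corrections. Let $Z$ be a Brownian bridge, and write $\|g\|_\varepsilon^2=\int_\varepsilon^{1-\varepsilon}g(u)^2/\{u(1-u)\}\,du$. Note that $\|g\|_\varepsilon^2\le\|g\|_\infty^2/\varepsilon$.

**Lemma 5.** *Let $\mathcal K\subset C_0$ be compact and $0<\varepsilon<1/2$. There are $\eta>0$ and bounded linear operators $L_1,\dots,L_N$ on $C_0$, each with $\mathbb E\|L_lZ\|_\varepsilon^2\le\kappa+\varepsilon$, such that the following holds for all large $m$. For every continuous $F$, some $L_l$ satisfies*

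$$\|L_lg-g\|_\infty\le\varepsilon\quad\text{for all }g\in\mathcal K\text{ with }d_m(F,g)\le\eta .$$

*Proof.* Call $L$ admissible if $\mathbb E\|LZ\|_\varepsilon^2\le\kappa+\varepsilon$. The space of continuous maps from $\mathcal K$ to $C_0$ is separable. Hence there is a sequence $L_1,L_2,\dots$ of admissible operators that is dense among all admissible operators for uniform convergence on $\mathcal K$.

Suppose the lemma is false. Then there are $m_N\uparrow\infty$, continuous $F_{m_N}$, and $g_{N,l}\in\mathcal K$ for $l\le N$, such that

$$d_{m_N}(F_{m_N},g_{N,l})\le1/N,\qquad\|L_lg_{N,l}-g_{N,l}\|_\infty>\varepsilon .$$

Along a diagonal subsequence, $g_{N,l}\to g_l$ for each $l$. With $S$ as in Lemma 4, we have $g_l\in S\cap\mathcal K$ and $\|L_lg_l-g_l\|_\infty\ge\varepsilon$ for every $l$. By density, we obtain a contradiction once we find admissible operators arbitrarily close to the identity on $S$.

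Choose a basis $s_1,\dots,s_d$ of $S$ whose first $d_0$ members form an orthonormal basis of $S\cap\mathbb H$. For a finite linear combination $\ell$ of point evaluations, let $\ell^*\in\mathbb H$ represent $\ell$ on $\mathbb H$. Then $\operatorname{Cov}\{\ell_1(Z),\ell_2(Z)\}=\langle\ell_1^*,\ell_2^*\rangle_{\mathbb H}$.

The vectors $(\ell(s_1),\dots,\ell(s_d),\ell^*)$ form a subspace of $\mathbb R^d\times\mathbb H$. A pair $(\mathbf c,h)$ is orthogonal to this subspace exactly when $h=-\sum_kc_ks_k$, which forces $c_k=0$ for $k>d_0$. With $\mathbf u_i$ the $i$th unit vector, $(\mathbf u_i,s_i\mathbb I\{i\le d_0\})$ is orthogonal to every such pair. It therefore lies in the closure of the subspace.

Choose $\ell_i$ approximating it, and put $Lg=\sum_i\ell_i(g)s_i$. As the approximations improve, $L$ tends to the identity on $S$, and

$$\mathbb E\|LZ\|_\varepsilon^2\to\sum_{i\le d_0}\|s_i\|_\varepsilon^2\le\Lambda(S\cap\mathbb H)\le\kappa$$

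by Lemma 4. So $L$ is eventually admissible. $\square$

The last lemma transfers the linear structure of the regression to the coverage scale. It is the only place where the upper bound uses (A3).

**Lemma 6.** *Let $F_m$ satisfy (A2) and (A3). For $j=1,\dots,J$, let $g_{j,m}$ lie in a fixed compact subset of $C_0$, with $d_m(F_m,a_{j,m},g_{j,m})\to0$. Then the slopes of the $a_{j,m}$ tend to 1. If also $(a_{j,m}(t)-t)_j$ lies in the range of an orthogonal projection $\mathbf P_m$ for every $t$, then $(\mathbf I-\mathbf P_m)(g_{j,m})_j\to0$ uniformly. For translations, (A3) is not needed.*

*Proof.* For some $C>0$, we have $|F_m\circ a_{j,m}-F_m|\le C/\sqrt m$. For $|k|\le\sqrt m/(10C)$, the iterate $a_{j,m}^k$ therefore maps the interquartile interval into the interdecile interval. By (A3), its slope is at most $m$. The logarithm of the slope of $a_{j,m}$ is thus $O(m^{-1/2}\log m)$.

For the second claim, pass to a subsequence on which $g_{j,m}\to g_j$ and $\mathbf P_m\to\mathbf P_\infty$. Fix $u\in(0,1)$ and $t_m$ with $F_m(t_m)=u$. We must show that $\mathbf g(u)$ lies in the range of $\mathbf P_\infty$.

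Let $D_m=\max_j|a_{j,m}(t_m)-t_m|$. If $D_m=0$ infinitely often, then $\mathbf g(u)=\mathbf 0$. Otherwise, along a further subsequence, $\{a_{j,m}(t_m)-t_m\}/D_m\to v_j$. The vector $\mathbf v$ lies in the range of $\mathbf P_\infty$, and $|v_l|=1$ for some $l$. Since the slopes tend to 1, $\{a_{j,m}^k(t_m)-t_m\}/D_m\to kv_j$ for each integer $k$.

The map $a_{j,m}^k$ represents $kg_j$, and $F_m$ is monotone. Hence, for all integers $k,k'$,

$$kv_j<k'v_l\quad\Longrightarrow\quad kg_j(u)\le k'g_l(u).$$

This forces $g_j(u)=v_jg_l(u)/v_l$, so $\mathbf g(u)$ is a multiple of $\mathbf v$. $\square$

### 4.2 Estimation of the quantiles

*Proof of the upper bounds in Theorem 3.* Fix $0<\varepsilon<1/2$. Reserve $\lceil m^{3/4}\rceil$ observations at $\mathbf x_1$ as a pilot sample, with empirical distribution function $\check G$. Let $\hat G_j$ be the empirical distribution function of the remaining observations at $\mathbf x_j$.

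Write $\epsilon_{ji}=\xi(U_{ji})$ with uniform $U_{ji}$. By Donsker's theorem, the $U_{ji}$ can be coupled with independent Brownian bridges $Z_j$, independent of the pilot sample, so that

$$\sqrt m(\hat G_j-G_j)=Z_j\circ G_j+o_p(1),\qquad\sqrt m\{G_j(\hat G_j^{-1}(u))-u\}=-Z_j(u)+o_p(1).\tag{6}$$

These remainders depend only on the uniform variables and the bridges. Here and below, all remainders are uniform in their arguments and in $(\boldsymbol\beta,\boldsymbol\gamma,F)$.

By Gaussian tail bounds and tightness, there are $M<\infty$ and a compact, convex, symmetric set $\mathcal K\subset\{g\in C_0:\|g\|_\infty\le M\}$ such that the event $\Omega=\{Z_1,\dots,Z_J\in\mathcal K\}$ satisfies

$$\mathbb E\big[(M+\|Z_j\|_\infty)^2;\Omega^c\big]\le\varepsilon^2.\tag{7}$$

Let $\eta$ and $L_1,\dots,L_N$ be given by Lemma 5 for the set $4\mathcal K$.

*Step 1: aligning the samples.* Consider rational vectors $\mathbf b,\mathbf c$ with all $\mathbf x_j^\top\mathbf c>0$, taking $\mathbf c=\boldsymbol\gamma$ if it is known. Put $\hat a_j(t)=\mathbf x_j^\top\mathbf b+(\mathbf x_j^\top\mathbf c)t$. Choose $\mathbf b,\mathbf c$, together with $\phi_1,\dots,\phi_J$ from a countable dense subset of $2\mathcal K$, to come within $1/m$ of the infimum of

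$$\max_j\sup_y\Big|\sqrt m\{\hat G_j(\hat a_j\hat a_1^{-1}(y))-\hat G_1(y)\}-\phi_j(\hat G_1(y))\Big|.\tag{8}$$

Let $a_j(t)=\mathbf x_j^\top\boldsymbol\beta+\sigma_jt$ and $\psi_j=a_j^{-1}\hat a_j\hat a_1^{-1}a_1$. By (6) and the equicontinuity of $\mathcal K$, the expression inside the absolute value at $y=a_1(t)$ is

$$\sqrt m\{F(\psi_j(t))-F(t)\}+Z_j(F(\psi_j(t)))-Z_1(F(t))-\phi_j(F(t))+o_p(1),$$

uniformly over all candidates.

On $\Omega$, we may take $\phi_j$ arbitrarily close to $Z_j-Z_1$ and $(\mathbf b,\mathbf c)$ arbitrarily close to $(\boldsymbol\beta,\boldsymbol\gamma)$. Since $F$ is continuous, the infimum of (8) is therefore $o_p(1)$ on $\Omega$. For the selected candidate, it follows first that $F\circ\psi_j-F=O_p(m^{-1/2})$, and then that

$$d_m(F,\psi_j,g_j)=o_p(1),\qquad g_j:=\phi_j-Z_j+Z_1\in4\mathcal K,\qquad\text{on }\Omega.\tag{9}$$

We have $\psi_j(t)=\mathbf x_j^\top\{\mathbf b-\boldsymbol\beta+\mathbf c\,\hat a_1^{-1}a_1(t)\}/\sigma_j$, so $(\psi_j(t)-t)_j\in V$. Define $\hat V$ and $\hat{\mathbf P}$ in the same way as $V$ and $\mathbf P$, with $\mathbf x_j^\top\mathbf c$ in place of $\sigma_j$. Then $V$ is the image of $\hat V$ under the diagonal matrix of the slopes of the $\psi_j$. Lemma 6 holds for every sequence, hence uniformly, so (9) gives

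$$\hat{\mathbf P}-\mathbf P=o_p(1),\qquad(\mathbf I-\mathbf P)\mathbf g=o_p(1)\qquad\text{on }\Omega.\tag{10}$$

If $J=p$, then $\hat{\mathbf P}=\mathbf P=\mathbf I$. If $\boldsymbol\gamma$ is known, the $\psi_j$ are translations. In both cases (10) holds without (A3).

*Step 2: selecting an operator.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al, 2005, Theorem 5.1). For an empirical measure $P_n$ they give $\sup_A|P_n(A)^{1/2}-P(A)^{1/2}|=O_p\{(\log n/n)^{1/2}\}$ over intervals $A$, uniformly in $P$. For the pilot sample this bound is $o_p(m^{-1/4})$.

Consequently, $\sqrt m\{\check G(a(y))-\check G(y)\}$ and $\sqrt m\{G_1(a(y))-G_1(y)\}$ differ by $o_p(1)$, uniformly over all $(a,y)$ for which either is at most $8M+1$ in absolute value. For $g\in4\mathcal K$, only maps $a$ obeying this bound matter in the infima defining $d_m$, because the identity map has discrepancy at most $4M$. Also $g\circ\check G-g\circ G_1=o_p(1)$. Therefore

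$$\sup_{g\in4\mathcal K}|d_m(\check G,g)-d_m(F,g)|=o_p(1).$$

Let $\hat L$ be the first $L_l$ with $\|L_lg-g\|_\infty\le\varepsilon$ for all $g\in4\mathcal K$ such that $d_m(\check G,g)<\eta/2$. Set $\hat L=L_1$ if there is none. By Lemma 5, such an operator exists with probability tending to one. By (9),

$$\max_j\|\hat Lg_j-g_j\|_\infty\le\varepsilon+o_p(1)\qquad\text{on }\Omega.\tag{11}$$

The operator $\hat L$ is independent of $\mathbf Z=(Z_j)$.

*Step 3: adjusting the levels.* With $\hat L$ acting on each coordinate, put

$$\boldsymbol\Delta=(\mathbf I-\mathbf P_0)\boldsymbol\phi-(\hat{\mathbf P}-\mathbf P_0)\hat L\boldsymbol\phi .$$

Let $\bar\Delta_j$ be $\Delta_j$ truncated to $[-M,M]$. For $\tau\in[\varepsilon,1-\varepsilon]$ and large $m$, define

$$\hat Q_j(\tau)=\hat G_j^{-1}\{\tau+\bar\Delta_j(\tau)/\sqrt m\}.$$

By (6), $\sqrt m\{G_j(\hat Q_j(\tau))-\tau\}=\bar\Delta_j(\tau)-Z_j(\tau)+o_p(1)$. The remainder also tends to zero in mean square, by the truncation and the Dvoretzky–Kiefer–Wolfowitz inequality. We may therefore compute the risk from $\bar\Delta_j-Z_j$. By (7), the event $\Omega^c$ contributes at most $J\varepsilon$ to $p\bar r_m$.

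On $\Omega$, we have $|\bar\Delta_j-Z_j|\le|\Delta_j-Z_j|$. Substituting $\boldsymbol\phi=\mathbf g+\mathbf Z-Z_1\mathbf 1$ gives

$$\boldsymbol\Delta-\mathbf Z=-\mathbf P_0\mathbf Z-(\mathbf P-\mathbf P_0)\hat L\mathbf Z+\mathbf R,$$

$$\mathbf R=(\mathbf I-\mathbf P)\mathbf g+(\mathbf P-\mathbf P_0)(\mathbf g-\hat L\mathbf g)+(\mathbf P-\hat{\mathbf P})\hat L\boldsymbol\phi .$$

On $\Omega$, the remainder $\mathbf R$ is bounded by a constant that does not depend on $m$. Hence (10) and (11) yield $\mathbb E[\sum_j\|R_j\|_\varepsilon^2;\Omega]\le J\varepsilon+o(1)$.

The two leading terms are orthogonal in $\mathbb R^J$ at every $\tau$. Conditionally on the pilot sample, their total expected squared norm is

$$\operatorname{tr}(\mathbf P_0)\,\mathbb E\|Z\|_\varepsilon^2+\operatorname{tr}(\mathbf P-\mathbf P_0)\,\mathbb E\big(\|\hat LZ\|_\varepsilon^2\mid\hat L\big)\le1+(p-1)(\kappa+\varepsilon).$$

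*Step 4: the tails.* For $\tau<\varepsilon$, use the order statistic of rank $\lfloor(m+1)\tau\rfloor$ among all $m$ observations at $\mathbf x_j$, where rank zero means $-\infty$. Its coverage has variance at most $\tau/(m+2)$ and absolute bias at most $\min\{\tau,1/(m+1)\}$. Its mean squared error is thus at most $2\tau/m$. Treat $\tau>1-\varepsilon$ symmetrically. The two tails contribute at most $8J\varepsilon$ to $p\bar r_m$.

Combining these bounds,

$$\limsup_m\sup\,p\,\bar r_m(\hat Q)\le\Big[\{1+(p-1)(\kappa+\varepsilon)\}^{1/2}+(J\varepsilon)^{1/2}\Big]^2+9J\varepsilon .$$

Letting $\varepsilon\to0$ completes the proof of Theorem 3. $\square$

## 5 An example without the spread condition

Theorem 3 says that the minimax risk equals the largest local information bound. The following example shows that this equality is not automatic.

**Proposition 7.** *Let $p=3$, $J\ge16$, and $\mathbf x_j=(1,\cos\theta_j,\sin\theta_j)^\top$ with $\theta_j=2\pi j/J$. Under (A1) and (A2) alone, $\liminf_m\inf_{\hat Q}\sup\bar r_m(\hat Q)\ge c\log J$ for an absolute constant $c>0$.*

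*Proof.* Let $A=(\tfrac12\log J)^{1/2}$, $\boldsymbol\beta=\mathbf 0$ and $\log\epsilon\sim N(0,m^2)$. Under hypothesis $k\in\{1,\dots,J\}$, let

$$\boldsymbol\gamma=(1+e^{-A\sqrt m},-\cos\theta_k,-\sin\theta_k)^\top .$$

Then $m^{-1}\log y_{ji}$ is normal with variance 1. Its mean is $-A/\sqrt m$ if $j=k$ and $O(1/m)$ otherwise. Hence (3) holds with $G_j(y)=\Phi(m^{-1}\log y)$ and $g_j=A\,\mathbb I\{j=k\}\,q_\Phi$, where $q_\Phi=\Phi'\circ\Phi^{-1}$. Inequality (4) used only (3), so it applies with $\mu$ uniform and $\varepsilon=1/4$.

The Kullback–Leibler divergence between any two hypotheses tends to $A^2$. By Fano's inequality, every rule for identifying $k$ has maximum error probability at least $1-(A^2+\log2)/\log J-o(1)\ge1/4-o(1)$. Distinct tuples $\mathbf g$ are at squared distance $2A^2\|q_\Phi\|_{1/4}^2$. The expectation in (4) is therefore at least $A^2\|q_\Phi\|_{1/4}^2/8-o(1)$ for some $k$. $\square$

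## 6 Conclusion

For replicated designs under (A1)–(A3), no estimator can guarantee a first-order gain over quantile regression at a prescribed level. On average over levels, a gain can be guaranteed uniformly. Of the $p$ units of risk incurred by quantile regression, one cannot be reduced, and each of the other $p-1$ can be reduced to $\Lambda^*$. Thus a third of that part of the risk can always be removed, while 35% cannot.

The constant $\Lambda^*$ is characterized and bounded here, but not evaluated in closed form. The list of operators in Lemma 5 comes from a compactness argument, so the upper bound gives neither a rate of convergence nor a practical algorithm. An explicit procedure with the same guarantee, and an extension to continuous covariates, remain open.

## References

Anderson TW, Darling DA (1952) Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes. Annals of Mathematical Statistics 23:193–212

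Boucheron S, Bousquet O, Lugosi G (2005) Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics 9:323–375

Chen K, Lin Y, Wang Z, Ying Z (2017) Nearly semiparametric efficient estimation of quantile regression. arXiv:1705.09599

Dvoretzky A, Kiefer J, Wolfowitz J (1956) Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. Annals of Mathematical Statistics 27:642–669

Hirotsu C (1986) Cumulative chi-squared statistic as a tool for testing goodness of fit. Biometrika 73:165–173

Hsieh F (1995) The empirical process approach for semiparametric two-sample models with heterogeneous treatment effect. Journal of the Royal Statistical Society, Series B 57:735–748

Kim S, Jung Y. Enhancing quantile estimation via quantile combination under heteroscedasticity. Manuscript, Korea University

Koenker R, Zhao Q (1994) L-estimation for linear heteroscedastic models. Journal of Nonparametric Statistics 3:223–235

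Millar PW (1979) Asymptotic minimax theorems for the sample distribution function. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 48:233–252

Nikitin Y (1995) Asymptotic Efficiency of Nonparametric Tests. Cambridge University Press

Park BU (1990) Efficient estimation in the two-sample semiparametric location-scale model. Probability Theory and Related Fields 86:21–39

Ritov Y, Bickel PJ (1990) Achieving information bounds in non and semiparametric models. Annals of Statistics 18:925–938

van der Vaart AW (1998) Asymptotic Statistics. Cambridge University Press

Zhao Z, Xiao Z (2014) Efficient regressions via optimally combining quantile information. Econometric Theory 30:1272–1314

Zou H, Yuan M (2008) Composite quantile regression and the oracle model selection theory. Annals of Statistics 36:1108–1126
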